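\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\bop{\noindent {\bf Proof.} }
\def\eop{\hfill $\Box$ \medskip}
\def\vt{\vartheta}
\def\ve{\varepsilon}
\def\P{{\rm P}}
\def\E{{\rm E}}
\def\bR{{\mathbb R}}
\def\cR{{\mathcal R}}
\def\cN{{\mathcal N}}
\def\cD{{\mathcal D}}
\def\sgn{{\rm sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Tight Bounds on the Worst-Case Robustness\\ Obtainable from $m$ Evaluations of a ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much robustness to worst-case perturbations can be extracted from a network that is only known to be robust to random ones. We consider all ways of building a fixed classifier that evaluates the network, as a black box, $m$ times per input. For every $m$ and every $p\in(1,\infty]$, we determine up to a constant factor the largest $\ell_p$-radius that can be guaranteed. For inputs in $\bR^d$, Gaussian noise of variance $\sigma^2$ per coordinate, a fixed small probability of error, and $m\le d$, this radius is of order $\sigma\sqrt{m/d}$ in $\ell_2$ and $\sigma\min\{m/d,1/\sqrt d\}$ in $\ell_\infty$. So $\Theta(\sqrt d)$ evaluations are necessary and sufficient to reach a constant fraction of the $\ell_\infty$-radius of randomized smoothing, whereas every finite $p\geq2$ requires $\Theta(d)$. One construction, a random rounding followed by a majority vote, is optimal for all $p\ge2$ at once. The matching impossibility result holds for adaptive evaluations and for ReLU networks of polynomial size. It shows that adversarial examples exist, so it does not depend on any method of certification.
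\end{abstract}

\section{Introduction}

A classifier can be trusted only if small changes of its input seldom change its decision. Neural networks meet this requirement much better for random changes than for deliberately chosen ones. Szegedy et al.\ \cite{sz} conjectured that misclassified inputs are rare and yet lie close to almost every test input. Fawzi et al.\ \cite{fa} quantified the gap between the two kinds of perturbations for decision boundaries of small curvature. K\r{u}rkov\'a \cite{ku} defined local robustness as the probability that a random perturbation preserves the class. She bounded it for deep ReLU networks by counting the faces of their polyhedral regions, and named worst-case robustness as a direction for further research.

The main general tool for passing from random to worst-case perturbations is randomized smoothing \cite{le,co}. Suppose that a classifier errs with probability at most $\delta$ when Gaussian noise of variance $\sigma^2$ is added to each coordinate of $x\in\bR^d$. Then its most probable output under this noise is constant on a Euclidean ball around $x$ of radius of order $\sigma\sqrt{\ln(1/\delta)}$. For $p>2$, the $\ell_p$-radius is smaller by the factor $d^{1/p-1/2}$, and this loss is essentially unavoidable \cite{bl,kl,ya}. However, the smoothed classifier is defined by an integral. A few fresh samples estimate its value at any one input, but a vote over finitely many fixed samples is a different function, which has adversarial examples of its own.

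Several authors have sought fixed classifiers that are cheap to evaluate. Levine and Feizi \cite{lf} derandomized smoothing for $\ell_1$-perturbations of quantized inputs, and Lucas et al.\ \cite{lu} studied deterministic versions of randomized defenses. Closest to our work, G{\l}uch and Urbanke \cite{gu} made a black-box classifier constant on the cells of a random partition of $\bR^d$, and obtained an $\ell_2$-radius $d$ times smaller than the diameter of the cells. These works do not determine how the achievable radius depends on the number of evaluations.

In this paper, we determine this dependence. We allow any rule that evaluates the network at $m$ adaptively chosen points and then outputs a class. The rule may have random parameters, but they are drawn once and the adversary knows them. For fixed small $\delta$ and $m\le d$, the optimal $\ell_p$-radius has the following order.
\begin{center}
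\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
norm & optimal radius & stops growing at\\ \hline
$1<p\le2$ & $\sigma\min\{\sqrt m\,d^{1/p-1},\,1\}$ & $m= d^{2-2/p}$\\
$2\le p<\infty$ & $\sigma\min\{(m/d)^{1-1/p},\,m^{1/p}d^{-1/2}\}$ & $m= d$\\
$p=\infty$ & $\sigma\min\{m/d,\,d^{-1/2}\}$ & $m=\sqrt d$
\end{tabular}
\end{center}
Theorem~\ref{th:main} also gives the tight dependence on $\delta$, and it covers $p=1$ up to a factor $\sqrt{\ln d}$.

It is standard to turn a guarantee for one input into a guarantee for all inputs by a discretization and a union bound, at the price of about $d$ repetitions (see, e.g., \cite{cn}). With fewer repetitions the discretization must be coarse, and then the adversary can move the rounded input far beyond the radius covered by smoothing. We control these jumps by a maximal inequality for random roundings. For the converse, we give a network a small fraction of wrong labels. A lemma of Lovett, Wu, and Zhang \cite{lwz} then implies that, for any rule, the gradient of the distance to the opposite class has only $e^{O(m)}$ candidate values. This number plays the role that the number of faces plays in \cite{ku}.

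The paper proceeds as follows. Section~\ref{sec:prel} fixes notation and states the results that we quote. Section~\ref{sec:model} defines defenses and treats a single perceptron. Section~\ref{sec:vote} constructs the defenses. Section~\ref{sec:lim} proves that they are optimal for deep ReLU networks and derives the main theorem. Section~\ref{sec:con} discusses its consequences and scope.

\section{Preliminaries}\label{sec:prel}

A {\em classifier} is a Borel function $f:\bR^d\to\{0,1\}$. We write $\rho(t)=\max\{t,0\}$ for the {\em rectified linear function} and $\vt$ for the {\em Heaviside function}, equal to $1$ for $t>0$ and to $0$ otherwise. As in \cite{ku}, a {\em ReLU network} $\cN$ is a layered feedforward network with ReLU hidden units and one Heaviside output unit, and $f_{\cN}$ is its input-output (I/O) function. By $B_p$ we denote the closed unit ball of the norm $\|\cdot\|_p$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

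By $Z$ we denote a standard Gaussian vector and by $\gamma$ its density. The norms $\|\cdot\|_{L_s}$ of functions refer to the Gaussian measure. For a compact set $K=-K$, we let
$$a(K):=\max_{h\in K}\|h\|_2,\qquad w(K):=\E\max_{h\in K}h\cdot Z$$
be its {\em radius} and {\em Gaussian width}. For $\eta\in(0,1]$, the {\em noise operator} is
$$U_\eta g(z):=\E\, g(\eta z+\sqrt{1-\eta^2}\,Z).$$
It preserves means and satisfies $U_\eta U_{\eta'}=U_{\eta\eta'}$. If $g$ has mean zero, then $\|U_\eta g\|_{L_2}\le\eta\|g\|_{L_2}$. Nelson's hypercontractive inequality \cite{ne} states that
\begin{equation}\label{eq:hyp}
\|U_\eta g\|_{L_s}\le\|g\|_{L_2}\qquad\text{for } s\ge2,\quad \eta^2\le 1/(s-1).
\end{equation}

We use two concentration inequalities (see \cite{blm}). If $N$ is $a$-Lipschitz, then for $s\geq0$,
\begin{equation}\label{eq:conc}
\E\, e^{sN(Z)}\le e^{s\,\E N(Z)+s^2a^2/2}.
\end{equation}
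If $u$ has independent coordinates with values in $[-1,1]$, then Hoeffding's lemma gives, for $s\ge0$ and $g_1,\dots,g_M\in B_2$,
\begin{equation}\label{eq:hoef}
\P[(u-\E u)\cdot g_1\ge s]\le e^{-s^2/2},\qquad \E\max_{i\le M}\,(u-\E u)\cdot g_i\le\sqrt{2\ln M}.
\end{equation}

For a Poisson process $\Pi$ with Lebesgue intensity and a measurable $\Psi\ge0$, the {\em Mecke formula} \cite{lp} states that
$\E\sum_{y\in\Pi}\Psi(y,\Pi)=\int\E\,\Psi(y,\Pi\cup\{y\})\,dy$.

Finally, we use {\em Bazzi's theorem} \cite{bz}. Consider a formula in disjunctive normal form (DNF) with $M$ terms, and let $k\ge C\ln^2(M/\alpha)$, where $0<\alpha\le1/2$. If independent uniform bits are replaced by $k$-wise independent uniform bits, then the probability that the formula is satisfied changes by at most $\alpha$.

\section{Black-box approach to worst-case robustness}\label{sec:model}

Let $r>0$ be the size of a random perturbation and $\sigma:=r/\sqrt d$. The {\em local robustness} of $f$ at $x$ is
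$$\cR(f,x,r):=\P[\,f(x+\sigma Z)=f(x)\,].$$
We write $\cR_S(f,x,r)$ for the quantity studied in \cite{ku}, in which the perturbation is uniform on the sphere of radius $r$. Thus $\cR$ is an average of $\cR_S$ over radii concentrated near $r$. Our constructions assume a bound on $\cR$. Our impossibility results hold even if the same bound is assumed on both $\cR$ and $\cR_S$. Throughout the paper,
$$e^{-d}\le\delta\le2^{-10},\qquad \lambda:=\ln(1/\delta).$$

An {\em $m$-query defense} $\cD$ has a random parameter $\omega$, whose distribution does not depend on the classifier. Given $\omega$ and an input $x$, it evaluates a classifier $f$ at no more than $m$ points of $\bR^d$ and outputs a class $\cD_\omega f(x)$. Each point, and the output, may depend arbitrarily on $\omega$, $x$, and the earlier answers. The defense may depend on $d,r,\delta$, and its running time is not restricted. We only assume that the events below are jointly measurable in $\omega$ and $x$.

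We say that $\cD$ {\em protects} a compact set $K\ni0$ {\em with confidence} $\beta$ if, for all $f$ and $x$ with $\cR(f,x,r)\ge1-\delta$,
$$\P_\omega[\,\cD_\omega f(x+h)=f(x)\ \text{ for all } h\in K\,]\ge\beta .$$
So the perturbation $h$ may depend on $\omega$. Our results are expressed by the two radii
\begin{equation}\label{eq:radii}
\ve_2:=\sigma\min\Bigl\{\lambda\sqrt{\frac md},\ \sqrt\lambda\Bigr\},\qquad
\ve_\infty:=\sigma\min\Bigl\{\frac{\lambda m}{d},\ \sqrt{\frac\lambda d}\Bigr\}.
\end{equation}
By rescaling, {\em we take $\sigma=1$ in all proofs}. The second terms in the minima come from a single perceptron.

\begin{proposition}\label{pr:one}
Let $\|v\|_2=1$, $f(y)=\vt(v\cdot y)$, and $x^1=-x^0=\sigma\sqrt{2\lambda}\,v$. Then $\cR$ and $\cR_S$ are at least $1-\delta$ at both $x^0$ and $x^1$. If $x^1-x^0\in K$, then every defense satisfies
$$\P_\omega[\,\cD_\omega f=0 \text{ on } x^0+K\,]\le\P_\omega[\,\cD_\omega f(x^1)=0\,],$$
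and so no defense protects $K$ with confidence greater than $1/2$.
\end{proposition}

\bop The Gaussian tail bound and the bound on spherical caps \cite[Lemma 2.2]{ba} show that the hyperplane is reached with probability at most $e^{-\lambda}$. The inequality holds because $x^1\in x^0+K$. \eop

\section{Robustness of voting networks}\label{sec:vote}

Our defenses round the input and then take a vote over fixed perturbations of the rounded input. As the rounding, we use the Poisson functional representation of Li and El Gamal \cite{leg}. Let $\Pi$ be a Poisson process on $\bR^b\times(0,\infty)$ with Lebesgue intensity. The {\em Poisson rounding} $Q(x)$ of $x\in\bR^b$ is the component $z$ of the point $(z,s)\in\Pi$ that minimizes $s/\gamma(z-x)$, with ties broken lexicographically. For every $x$, the map $Q(x+\cdot)-x$ has the same distribution as $Q$.

For compact $K$, the function $\max_{x\in K}\gamma(z-x)$ is integrable. Hence, almost surely, only finitely many points of $\Pi$ compete for the minimum on $K$. As $Q(x)$ minimizes $\ln s+\|z\|_2^2/2-z\cdot x$, the map $Q$ is constant on the cells of a locally finite partition into convex polyhedra.

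\begin{lemma}\label{le:poi}
The vector $Q(0)$ is standard Gaussian. Let $K=-K\subset\bR^b$ be compact, $Y=Q(K)$, and $0\le\psi\in L_2$. Then:\\
(i) $\displaystyle \E\sum_{z\in Y}\psi(z)\le e^{2w(K)+3a(K)^2/2}\,\|\psi\|_{L_2}$;\\
(ii) if $K=aB_2$ and $a\sqrt b\le t$, then $\displaystyle \E\Bigl[1_{|Y|\ge2}\sum_{z\in Y}\psi(z)\Bigr]\le32\,t\,e^{4t^2}\|\psi\|_{L_2}$.
\end{lemma}

\bop Let $\gamma^+(z)$ and $\gamma^-(z)$ be the maximum and minimum of $\gamma(z-h)$ over $h\in K$, and let $I^\pm=\int\gamma^\pm$. Add a point $(z,s)$ to $\Pi$. If it is selected somewhere on $K$, then $\Pi$ has no point $(z',s')$ with $s'/\gamma^-(z')<s/\gamma^+(z)$. The latter event has probability $\exp(-sI^-/\gamma^+(z))$. The added point is selected everywhere on $K$ if $\Pi$ has no point with $s'/\gamma^+(z')\le s/\gamma^-(z)$, which has probability $\exp(-sI^+/\gamma^-(z))$. The Mecke formula and integration over $s$ give
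\begin{equation}\label{eq:mecke}
\E\sum_{z\in Y}\psi(z)\le\int\frac{\psi\gamma^+}{I^-},\qquad
\E\Bigl[1_{|Y|=1}\sum_{z\in Y}\psi(z)\Bigr]\ge\int\frac{\psi\gamma^-}{I^+}.
\end{equation}
For $K=\{0\}$, these bounds show that $Q(0)$ has density $\gamma$.

Write $a=a(K)$, $w=w(K)$, and $N(z)=\max_{h\in K}h\cdot z$. The function $N$ is $a$-Lipschitz with mean $w$, and
$$\gamma^+\le\gamma e^{N},\qquad\gamma^-\ge\gamma e^{-N-a^2/2}.$$
By (\ref{eq:conc}) and Jensen's inequality, both $I^+$ and $1/I^-$ are at most $e^{w+a^2/2}$. Also $\|e^N\|_{L_2}\le e^{w+a^2}$. So (i) follows from the Cauchy--Schwarz inequality.

In case (ii), we have $a,w\le t$ and $\|N\|_{L_4}=a(b^2+2b)^{1/4}\le2t$. Put $M=N+t+t^2$. The difference of the two integrals in (\ref{eq:mecke}) is at most
$$\int\psi\,(e^M-e^{-M})\,\gamma\le2\|M\|_{L_4}\|e^M\|_{L_4}\|\psi\|_{L_2}\le2t(3+t)\,e^{2t+3t^2}\|\psi\|_{L_2}.$$
Finally, $2(3+t)e^{2t-t^2}\le6e^{7t/3-t^2}\le32$. \eop

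Let $m=2j-1$ be odd and $\eta\in(0,1]$. Split the $d$ coordinates into blocks, and let $Q$ act on the blocks by independent Poisson roundings. With independent standard Gaussian vectors $Z_1,\dots,Z_m$ and $\omega=(Q,Z_1,\dots,Z_m)$, the {\em voting defense} (for $\sigma=1$) is
\begin{equation}\label{eq:def}
\cD_\omega f(x):=\text{majority of }\ f\bigl(\eta\,Q(x/\eta)+\sqrt{1-\eta^2}\,Z_i\bigr),\qquad i=1,\dots,m.
\end{equation}
By translation invariance, it suffices to analyze it at $x=0$. Let $\chi$ be the indicator of the set $\{f\ne f(0)\}$, so that $\|\chi\|_{L_2}^2\le\delta$. When the rounding returns $z$, each vote is wrong with probability $q(z):=U_\eta\chi(z)$. Since $\binom{2j-1}{j}\le4^{j-1}$,
\begin{equation}\label{eq:vote}
\P[\,\cD_\omega f(h)\neq f(0)\text{ for some }h\in K\mid Q\,]\le4^{j-1}\sum_{z\in Q(K/\eta)}q(z)^j.
\end{equation}
We begin with a single block.

\begin{theorem}\label{th:width}
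There is an $m$-query defense that protects, with confidence $1-\delta^{1/5}$, every compact $K=-K\ni0$ with
$w(K)\le c\,\sigma\lambda\sqrt m$ and $a(K)\le c\,\sigma\sqrt\lambda$.
\end{theorem}

\bop Dropping one query if necessary, assume that $m=2j-1$. Take one block and $\eta=1/\sqrt m$. By (\ref{eq:hyp}), $\|q^j\|_{L_2}=\|q\|_{L_{2j}}^j\le\delta^{j/2}$. By (\ref{eq:vote}), Lemma~\ref{le:poi}(i), and $4\le\delta^{-1/5}$, the probability of failure is at most
$$4^{j-1}e^{(2c+3c^2/2)m\lambda}\,\delta^{j/2}\le\delta^{1/5}\,\delta^{(3/10-4c-3c^2)j}.$$
For small $c$, this is at most $\delta^{1/5}$. \eop

Theorem~\ref{th:width} gives the radius $c\ve_2$ in $\ell_2$, but its $\ell_\infty$-radius grows only as $\sqrt m$. To do better, we use many blocks. A perturbation that is small in every block can then change only the few blocks that happen to lie near a face of their cell. The next lemma shows that the adversary gains little from these changes.

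Let there be $J$ blocks, each with at most $b$ coordinates, and let $\theta>0$. For one block and $l=0,1,\dots$, let $Y_l$ be the set of values of its rounding on the ball $(2^l\theta/\sqrt b)B_2$. Define the {\em cost} of a value to be $0$ on $Y_0$ and $4^l$ on $Y_l\setminus Y_{l-1}$. For a value $z$ of $Q$, let ${\rm cost}(z)$ be the sum of the costs of its blocks.

\begin{lemma}\label{le:max}
Let $\theta\le2^{-16}$ and $0\le g\in L_2$. With $z$ ranging over the values of $Q$, we have:\\
(i) $\displaystyle\E\sum_ze^{-{\rm cost}(z)}\le e^{C\theta J}$;\\
(ii) $\displaystyle\E\sup_z\,e^{-\theta\,{\rm cost}(z)}\bigl(U_{1/2}\,g(z)\bigr)^2\le e^{C\theta^2J}\,\|g\|_{L_2}^2$.
\end{lemma}

\bop First let $J=1$. Put $\Sigma_l(\psi)=1_{|Y_l|\ge2}\sum_{z\in Y_l}\psi(z)$. Lemma~\ref{le:poi}(ii) with $t=2^l\theta$ gives, for $\psi\geq0$,
\begin{equation}\label{eq:Gamma}
\E\,\Sigma_l(\psi)\le\Gamma_l\|\psi\|_{L_2},\qquad\text{where }\ \Gamma_l:=32\cdot2^l\theta\,e^{4^l\theta/2}.
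\end{equation}
The expectation in (i) is therefore at most $1+\Gamma_0+\sum_{l\ge1}e^{-4^l}\Gamma_l\le1+C\theta$.

For (ii), let $\mu$ be the mean and $\nu^2$ the variance of $g$. Write $G=U_{1/2}\,g=\mu+H$. Then $H$ has mean zero, $\|H\|_{L_2}\le\nu/2$, and $\|H\|_{L_4}\le\nu$ by (\ref{eq:hyp}). Since $z_0=Q(0)$ is Gaussian,
$$\E\,G(z_0)^2\le\mu^2+\nu^2/4.$$
For the other values $z$, we estimate the excess $e^{-\theta\,{\rm cost}(z)}G(z)^2-G(z_0)^2$.

If $z\in Y_8\setminus\{z_0\}$, then the excess is at most $\Sigma_8(|2\mu H+H^2|)$. As $\Gamma_8\le2^{14}\theta\le1/4$, the mean of this bound is at most
$$\Gamma_8(\mu\nu+\nu^2)\le\Gamma_8^2\mu^2+\nu^2/2 .$$

If $z\in Y_l\setminus Y_{l-1}$ with $l>8$, we use the inequality $e^{-s}(A+B)^2\le A^2+B^2/(e^s-1)$ with $s=4^l\theta$, $A=G(z_0)$, and $B=H(z)-H(z_0)$. It shows that the excess is at most $2\Sigma_l(H^2)/(e^s-1)$. By (\ref{eq:Gamma}) and $e^{s/2}/(e^s-1)\le1/s$, the mean of this bound is at most $64\cdot2^{-l}\nu^2$. The sum over $l>8$ is $\nu^2/4$.

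Adding the three estimates, we bound the expectation in (ii) by
$$(1+\Gamma_8^2)\mu^2+\nu^2\le(1+C\theta^2)\|g\|_{L_2}^2 .$$

For $J>1$, part (i) follows from independence. Part (ii) follows by induction. Write $z=(z',z'')$, where $z'$ is the first block, and put
$$\tilde g(y'):=\sup_{z''}e^{-\theta\,{\rm cost}(z'')/2}\,\bigl(U_{1/2}\,g(y',\cdot)\bigr)(z'').$$
The noise operator is an average that acts on the blocks separately. Hence
$$e^{-\theta\,{\rm cost}(z'')/2}\,U_{1/2}\,g(z',z'')\le U_{1/2}\,\tilde g(z').$$
The function $\tilde g$ is independent of the rounding of the first block. So the case $J=1$ bounds the expectation in (ii) by $e^{C\theta^2}\E\|\tilde g\|_{L_2}^2$. The induction hypothesis, applied for each $y'$, gives $\E\|\tilde g\|_{L_2}^2\le e^{C\theta^2(J-1)}\|g\|_{L_2}^2$. \eop

The essential feature of Lemma~\ref{le:max} is that the exponent in (ii) is quadratic in $\theta$. Control over about $\theta J$ random blocks is harmless as long as this number is at most of order $\sqrt J$.

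\begin{theorem}\label{th:sum}
There is an $m$-query defense that protects the set $c\,(\ve_2B_2+\ve_\infty B_\infty)$ with confidence $1-\delta^{1/5}$.
\end{theorem}

\bop Replace $m$ by the largest odd integer not exceeding $\min\{m,d/\lambda\}$. This decreases $\ve_2$ and $\ve_\infty$ at most by the factor $3$. So assume that $m=2j-1$ and $m\lambda\le d$. Let $\kappa$ be a small absolute constant and put
$$A=\frac{\lambda m^2}{d},\qquad b=\lceil1/A\rceil,\qquad k=\lceil A\rceil,\qquad\eta=\frac1{2\sqrt{2k-1}},\qquad\theta=\frac{\kappa m\lambda b}{d}.$$
We use the defense (\ref{eq:def}) with $J=\lceil d/b\rceil\le2d/b$ blocks of size at most $b$. Considering $A\le1$ and $A>1$ separately, we get $k/2\le Ab\le2k$. Thus
\begin{equation}\label{eq:par}
\theta\le\kappa\Bigl(\frac{m\lambda}{d}+\frac1m\Bigr)\le2\kappa,\qquad\theta J\le2\kappa m\lambda,\qquad\theta m\lambda=\kappa\lambda Ab\le2\kappa k\lambda .
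\end{equation}
Let $\tau=\eta\theta/\sqrt b$. Then $\tau^2=\eta^2\kappa^2Ab\,\lambda/d\ge\kappa^2\lambda/(16d)$. As $b\le2\max\{1,1/A\}$, the set
$$K:=\frac{\tau\sqrt{\kappa m\lambda}}{4}\,B_2+\frac{\tau}{2\sqrt b}\,B_\infty$$
contains $c\,(\ve_2B_2+\ve_\infty B_\infty)$, where $c$ depends only on $\kappa$. We show that $K$ is protected.

Let $h=h'+h''\in K$ be split according to this sum. Every block of $h''$ has Euclidean norm at most $\tau/2$. If a block of $Q(h/\eta)$ has cost $4^l$ with $l\ge1$, then the same block of $h$ has norm greater than $2^{l-1}\tau$. So this block of $h'$ has norm greater than $2^{l-2}\tau$. Hence
$${\rm cost}(Q(h/\eta))\le16\|h'\|_2^2/\tau^2\le\kappa m\lambda .$$

Put $Y=Q(K/\eta)$ and $g=(U_{2\eta}\chi)^k$. Jensen's inequality gives $q^k\le U_{1/2}\,g$, and (\ref{eq:hyp}) with $s=2k$ gives $\|g\|_{L_2}^2\le\delta^k$. By Lemma~\ref{le:max} and (\ref{eq:par}), for sufficiently small $\kappa$,
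$$\E|Y|\le e^{\kappa m\lambda+C\theta J}\le\delta^{-j/30},\qquad
\E\max_{z\in Y}q(z)^{2k}\le e^{\theta(\kappa m\lambda+C\theta J)}\,\delta^k\le\delta^{29k/30}.$$
By Markov's inequality, $\max_Yq>\delta^{1/3}$ with probability at most $\delta^{3k/10}$. So by (\ref{eq:vote}), the probability of failure is at most
$$\delta^{3k/10}+4^{j-1}\delta^{j/3-j/30}\le2\delta^{3/10}\le\delta^{1/5}.$$
\eop

On a bounded domain, $Q$ is constant on finitely many polyhedra, so it can be computed by Heaviside perceptrons. The defended classifier is then a network made of these units, $m$ copies of $\cN$, and one voting unit. When $b=1$, which is the case once $m$ is at least of order $\sqrt{d/\lambda}$, the rounding merely applies a staircase function to each coordinate. Both proofs use only the set on which $f$ differs from $f(x)$. So Theorems~\ref{th:width} and~\ref{th:sum} hold for any number of classes, with a plurality vote.

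\section{Limits of defenses of deep ReLU networks}\label{sec:lim}

Theorem~\ref{th:sum} protects a small multiple of the sum of two balls. We now show that no defense protects a large multiple of their intersection. The networks that we use are constant on open orthants. Let $V=\{-1,1\}^d$. For a {\em labeling} $F:V\to\{0,1\}$, put $f_F(y)=F(\sgn\, y)$ if all coordinates of $y$ are nonzero, and $f_F(y)=0$ otherwise.

\begin{lemma}\label{le:net}
If $F$ is computed by a Boolean circuit with $G$ NAND gates, then $f_F$ is the I/O function of a ReLU network with at most $C(d+G)^2$ units.
\end{lemma}

\bop The identities $|s|=\rho(s)+\rho(-s)$ and $\min\{s,t\}=s-\rho(s-t)$ compute $\mu(y)=\min_i|y_i|$ with $O(d)$ units. Represent truth by $\mu(y)$ and falsity by $0$. The $i$-th input bit is $\min\{\rho(y_i),\mu(y)\}$, and the NAND of $s$ and $t$ is $\mu(y)-\min\{s,t\}$. These values are nonnegative, so each can be copied to the next layer by one ReLU unit. Applying $\vt$ to the last gate gives $f_F$. \eop

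A {\em pattern} is a partial function from $V$ to $\{0,1\}$, identified with its graph. It is {\em small} if its domain has at most $m$ elements. Fix a linear order of the small patterns. For a pattern $X$, let $S(X)$ be the first small pattern contained in $X$. It exists because the empty pattern is small. Let $F^{v,0}$ and $F^{v,1}$ be obtained from a labeling $F$ by setting the label of $v$ to $0$ and $1$.

Part (i) of the next lemma is a version of \cite[Lemma 2.12]{lwz}. Part (ii) is the usual bound on the sensitivity of formulas of small width (cf.\ \cite{bo}). We include the short proofs.

\begin{lemma}\label{le:list}
(i) Let $W$ be a random pattern that, independently for each $v$, takes each of the values $0$ and $1$ with probability $\pi_0\in(0,1/2)$ and is otherwise undefined. Then the set $L(W):=\{S(F)\mid F\supset W \text{ is a labeling}\}$ satisfies
$$\E|L(W)|\le\bigl((1-\pi_0)/\pi_0\bigr)^m.$$
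(ii) If the labels $F(v)$ are independent with means $\pi(v)$, then
$$\sum_{v\in V}\pi(v)(1-\pi(v))\,\P[S(F^{v,0})\ne S(F^{v,1})]\le m.$$
\end{lemma}

\bop (i) Let $S=S(F)$ with $F\supset W$. Then $X=W\cup S$ satisfies $S\subset X\subset F$, and so $S(X)=S$. The pattern $W$ arises from $X$ by erasing a subset $I$ of the domain of $S(X)$. Thus $(X,I)$ determines $(W,S)$. The probability of the outcome $W$ is that of the outcome $X$ multiplied by $((1-2\pi_0)/\pi_0)^{|I|}$. Summing over $I$ and then over $X$ gives the bound.

(ii) If neither $S(F^{v,0})$ nor $S(F^{v,1})$ has $v$ in its domain, then both are contained in both labelings, so they coincide. These two patterns are independent of $F(v)$. Hence the $v$-th term is at most the probability that $v$ lies in the domain of $S(F)$. These probabilities sum to at most $m$. \eop

\begin{theorem}\label{th:cap}
Let $K=\ve_2B_2\cap\ve_\infty B_\infty$ and $t>0$. For every $m$-query defense $\cD$, there are a ReLU network $\cN$ with at most $d^C$ units and inputs $x^0,x^1$ such that $f_{\cN}(x^0)=0$, $f_{\cN}(x^1)=1$, both $\cR$ and $\cR_S$ are at least $1-\delta$ at both inputs, and
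$$\P_\omega[\,\cD_\omega f_{\cN}=0\text{ on }x^0+tK\,]\le\P_\omega[\,\cD_\omega f_{\cN}(x^1)=0\,]+\delta+\frac Ct .$$
\end{theorem}

\bop Put $s=\sqrt{3\lambda/d}$ and $T=200s$. If $T>1$ or $m\lambda\ge d$, then $\ve_2\ge c\sqrt\lambda$ and $\ve_\infty\ge c\sqrt{\lambda/d}$. In this case, Proposition~\ref{pr:one} with $v=(1,\dots,1)/\sqrt d$ proves the claim for $t\ge C$, and the claim is trivial for $t<C$. So assume that $T\le1$ and $m\lambda<d$.

\medskip\noindent{\em Step 1: a random classifier.}
Let $\Lambda(y)=1/(1+e^{-y})$. Let $u$ be uniform on $[-1,1]^d$. Independently, let $X$ have independent coordinates with distribution function $\Lambda$. Put
$$x_\tau=X+\tau u\quad(|\tau|\le T),\qquad x^0=x_{-T},\qquad x^1=x_T.$$
For $v\in V$, let
$$\pi_u(v)=\Lambda\bigl(\max\{-3\lambda,\min\{3\lambda,\,s\,u\cdot v\}\}\bigr).$$
Take further independent variables $\zeta_v$, uniform on $[0,1]$, and set $F(v)=1$ exactly when $\zeta_v<\pi_u(v)$.

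With $\pi_0=\Lambda(-3\lambda)\le\delta^3$, we have $\pi_0\le\pi_u(v)\le1-\pi_0$. Let $W$ be the pattern equal to $1$ where $\zeta_v<\pi_0$ and to $0$ where $\zeta_v\ge1-\pi_0$. Then $W\subset F$, and $W$ is independent of $(u,X)$.

\medskip\noindent{\em Step 2: robustness to random perturbations.}
Fix $\xi$ with $\|\xi\|_2^2\le2d$ and let $v=\sgn(x^1+\xi)$. The variables $u_iv_i$ are independent, with
$$\E\,u_iv_i=2\,\E\bigl[u_i\bigl(\Lambda(\xi_i+Tu_i)-\Lambda(\xi_i)\bigr)\bigr]\ge0 .$$
At least half of the coordinates satisfy $|\xi_i|\le2$, and for them this mean is at least $\frac23T\Lambda'(3)\ge0.03\,T$. So $\E\,u\cdot v\ge3sd$. By (\ref{eq:hoef}), we have $u\cdot v\ge sd$ except with probability $e^{-2s^2d}=\delta^6$, and then $\pi_u(v)=1-\pi_0$. The argument for $x^0$ is symmetric. Since $\P[\|Z\|_2^2>2d]\le e^{-d/7}\le\delta^3$, we get
\begin{equation}\label{eq:err}
\P[f_F(x^i+\xi)\ne i]\le3\delta^3,\qquad i=0,1,
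\end{equation}
when $\xi$ is zero, or standard Gaussian, or uniform on the sphere of radius $\sqrt d$.

\medskip\noindent{\em Step 3: the distance to the opposite class.}
Fix $\omega$. We measure distances in the norm with unit ball $K$. For a small pattern $S$, let $A_S$ be the set of $x$ such that $\cD_\omega f_F(x)=1$ for all labelings $F\supset S$. At each input, the defense learns at most $m$ labels. Therefore $\{\cD_\omega f_F=1\}=\bigcup_{S\subset F}A_S$. Define the $1$-Lipschitz functions
$$\phi_S(x)=\min\{t,{\rm dist}(x,A_S)\},\qquad\Phi_F(x)=\min_{S\subset F}\phi_S(x),$$
where the distance to the empty set is infinite. If $\cD_\omega f_F=0$ on $x+tK$, then $\Phi_F(x)=t$. If $\cD_\omega f_F(x)=1$, then $\Phi_F(x)=0$. All these finitely many functions are differentiable at almost every point, and $x_\tau$ has a density given $u$. So
\begin{equation}\label{eq:path}
\begin{split}
t\,\bigl(\P[\cD_\omega f_F=0\text{ on }x^0+tK]-\P[\cD_\omega f_F(x^1)=0]\bigr)
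&\le\E[\Phi_F(x^0)-\Phi_F(x^1)]\\
&=\int_{-T}^T\E[-u\cdot\nabla\Phi_F(x_\tau)]\,d\tau .
\end{split}
\end{equation}

Fix $\tau$ and a point $x$ at which all $\phi_S$ and $\Phi_F$ are differentiable. Order the small patterns by increasing $\phi_S(x)$, breaking ties arbitrarily. The function $\phi_{S(F)}-\Phi_F$ is nonnegative and vanishes at $x$, so $\nabla\Phi_F(x)=\nabla\phi_{S(F)}(x)$. Each gradient lies in the polar of $K$, which is the convex hull of $B_2/\ve_2$ and $B_1/\ve_\infty$. Thus we can write
$$-\nabla\phi_S(x)=g_S+g'_S,\qquad\|g_S\|_2\le1/\ve_2,\qquad\|g'_S\|_1\le1/\ve_\infty .$$
These vectors depend only on $\omega$, $x$, and $S$.

\medskip\noindent{\em Step 4: the gradient is weakly correlated with $u$.}
Write $\E_x$ for the expectation given $x_\tau=x$. Under this condition, the $u_i$ are independent, with densities on $[-1,1]$ proportional to $\Lambda'(x_i-\tau u_i)$. We integrate by parts, using $u_i=-\frac{d}{du_i}\frac{1-u_i^2}{2}$ and $|\Lambda''|\le\Lambda'$. For every Lipschitz function $\psi$ of $u$, this gives
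\begin{equation}\label{eq:parts}
|\E_x\,u_i\psi|\le\tfrac12\,\E_x\bigl[\,|\partial_i\psi|+T|\psi|\,\bigr].
\end{equation}
In particular, $\|\E_xu\|_2\le T\sqrt d/2$.

We have $S(F)\in L(W)$, where $W$ is independent of $u$, and $\E|L(W)|\le e^{3m\lambda}$ by Lemma~\ref{le:list}(i). By (\ref{eq:hoef}) and Jensen's inequality,
$$\ve_2\,\E_x[u\cdot g_{S(F)}]\le T\sqrt d/2+\sqrt{6m\lambda}\le C\sqrt{m\lambda}.$$
The left side is also at most $\sqrt d$, because $\|u\|_2\le\sqrt d$.

For the second part of the gradient, let $H(u)$ be the mean of $g'_{S(F)}$ over the labels, given $u$. It is multilinear in the numbers $\pi_u(v)$. So for almost all $u$,
$$\partial_iH_i(u)=\sum_{v\in V}\partial_i\pi_u(v)\;\E\bigl[(g'_{S(F^{v,1})}-g'_{S(F^{v,0})})_i\bigm|u\bigr].$$
Here $|\partial_i\pi_u(v)|\le s\,\pi_u(v)(1-\pi_u(v))$. Summing over $i$ and using Lemma~\ref{le:list}(ii), we get $\sum_i|\partial_iH_i|\le2sm/\ve_\infty$. Hence (\ref{eq:parts}) with $\psi=H_i$ yields
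$$\ve_\infty\,\E_x[u\cdot g'_{S(F)}]\le sm+T/2\le Cm\sqrt{\lambda/d}.$$
The left side is also at most $1$, because $\|u\|_\infty\le1$.

By (\ref{eq:radii}),
$$\ve_2=\sqrt{\lambda/d}\,\min\{\sqrt{m\lambda},\sqrt d\},\qquad\ve_\infty=\sqrt{\lambda/d}\,\min\{m\sqrt{\lambda/d},1\}.$$
So the integrand in (\ref{eq:path}) is at most $C\sqrt{d/\lambda}$, and the integral is at most $C$. Averaging over $\omega$, we obtain
\begin{equation}\label{eq:avg}
\P[\cD_\omega f_F=0\text{ on }x^0+tK]-\P[\cD_\omega f_F(x^1)=0]\le C/t .
\end{equation}

\medskip\noindent{\em Step 5: networks of polynomial size.}
Let $l=d+\lceil\log_2(2/\delta^3)\rceil=O(d)$. Replace each $\pi_u(v)$ by a multiple of $2^{-l}$ in $[0,1]$ that differs from it by at most $2^{-l}$. For fixed $u$, such an approximation is computed from $v$ by a circuit of size $d^{O(1)}$, in which $\lambda$ and the numbers $su_i$ are stored with $O(l)$ bits. The distribution of $F$ changes by at most $\delta^3/2$ in total variation, and $F(v)$ now depends only on the first $l$ bits of $\zeta_v$.

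Fix $\omega,u,X,\xi$. Each event in (\ref{eq:err}) and (\ref{eq:avg}), or its complement, is a union of events $S\subset F$ with $S$ small. So it is a DNF in these bits with at most $(2^{d+1}+1)^m2^{lm}=2^{O(d^2)}$ terms. By Bazzi's theorem, its probability changes by at most $\delta^3/2$ if the bits are only $k$-wise independent, for some $k=O(d^4)$.

We obtain such bits by embedding $V$ in the field with $2^l$ elements and evaluating at $v$ a random polynomial of degree less than $k$. Every resulting labeling has a circuit of size $d^{O(1)}$. By Lemma~\ref{le:net}, $f_F$ is then the I/O function of a ReLU network with at most $d^C$ units. For this distribution, (\ref{eq:err}) holds with the bound $4\delta^3$, and (\ref{eq:avg}) holds with the bound $C/t+2\delta^3$.

Call $(F,x^0,x^1)$ good if $f_F(x^i)=i$ and $\cR,\cR_S\ge1-\delta$ at $x^i$ for $i=0,1$. By Markov's inequality, the triple fails to be good with probability at most $8\delta^3+16\delta^2\le17\delta^2$. Let
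$$\Delta=\P_\omega[\cD_\omega f_F=0\text{ on }x^0+tK]-\P_\omega[\cD_\omega f_F(x^1)=0].$$
As $\Delta\ge-1$, its conditional mean over good triples is at most
$$\frac{C/t+2\delta^3+17\delta^2}{1-17\delta^2}\le\frac{2C}t+\delta .$$
So some good triple satisfies the required inequality. \eop

Theorem~\ref{th:cap} shows that a defense which is accurate on unperturbed inputs leaves, for large $t$, an adversarial example with probability close to one. The perturbation is small in $\ell_2$ and in $\ell_\infty$ at the same time. Access to the real-valued input of the output unit would not help in the networks of Lemma~\ref{le:net}, since there it equals $f_F(y)\min_i|y_i|$.

We can now state the main result. Extend (\ref{eq:radii}) by
$$\ve_p:=\begin{cases}\ve_2^{2/p}\,\ve_\infty^{1-2/p}&\text{for }2\le p\le\infty,\\[2pt]
\sigma\min\{\lambda\sqrt m\,d^{1/p-1},\ \sqrt\lambda\}&\text{for }1\le p\le2.\end{cases}$$

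\begin{theorem}\label{th:main}
Let $m\ge1$ and $e^{-d}\le\delta\le2^{-10}$. Let $\ve_p^{\rm opt}$ be the supremum of those $\ve$ for which some $m$-query defense protects $\ve B_p$ with confidence $3/4$. Then:\\
(i) for $2\le p\le\infty$,
$$c\,\ve_p\le\ve_p^{\rm opt}\le C\,\ve_p,$$
and one defense attains the lower bound for all these $p$;\\
(ii) for $1\le p\le2$ and $1/p+1/p'=1$,
$$\frac{c\,\ve_p}{\sqrt{\min\{p',\ln d\}}}\le\ve_p^{\rm opt}\le C\,\ve_p.$$
The upper bounds hold even if protection is required only for ReLU networks with at most $d^C$ units, and only at inputs where also $\cR_S\ge1-\delta$.
\end{theorem}

\bop Note that $1-\delta^{1/5}\ge3/4$. Let $K=\ve_2B_2\cap\ve_\infty B_\infty$. If a defense protects $tK$ with confidence $3/4$, then Theorem~\ref{th:cap} gives $3/4\le1/4+\delta+C/t$, so $t\le3C$.

(i) By this bound and Theorem~\ref{th:sum}, it suffices to show that
$$K\subset\ve_pB_p\subset\ve_2B_2+\ve_\infty B_\infty .$$
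The first inclusion follows from $\|h\|_p\le\|h\|_2^{2/p}\|h\|_\infty^{1-2/p}$. The second is trivial for $p=\infty$. For finite $p$ and $h\in\ve_pB_p$, let $h'$ keep the coordinates of $h$ that exceed $\ve_\infty$ in absolute value. Then $\|h-h'\|_\infty\le\ve_\infty$ and $\|h'\|_2^2\le\ve_\infty^{2-p}\|h\|_p^p\le\ve_2^2$.

(ii) We have $K\subset\ve_2B_2\subset\lambda\sqrt m\,d^{1/p-1}B_p$, so $\ve_p^{\rm opt}\le C\lambda\sqrt m\,d^{1/p-1}$. Proposition~\ref{pr:one} with a coordinate vector $v$ gives $\ve_p^{\rm opt}\le2\sqrt{2\lambda}$. For the lower bound, let $s=\min\{p',\ln d\}$. Then $a(B_p)=1$ and
$$w(B_p)=\E\|Z\|_{p'}\le\E\|Z\|_s\le\sqrt s\,d^{1/s}\le e\sqrt s\,d^{1-1/p}.$$
So the bound follows from Theorem~\ref{th:width}. \eop

Theorem~\ref{th:main} has two notable extremes. For $m=1$, it applies to every defense that transforms the input independently of the network, for example by quantization or compression, and then evaluates the network once. No such defense guarantees an $\ell_2$-radius above $Cr\lambda/d$. For fixed $\delta$, this is smaller than the radius of smoothing by a factor of order $\sqrt d$.

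At the other extreme, $\ve_p$ reaches the order of the radius of smoothing when $m$ equals $d^{2-2/p}/\lambda$ for $p\le2$, $d/\lambda$ for $2\le p<\infty$, and $\sqrt{d/\lambda}$ for $p=\infty$. The jump at $p=\infty$ arises because, for $p\geq2$, the radius grows only as $m^{1/p}$ once $m$ exceeds $\sqrt{d/\lambda}$.

\section{Conclusion}\label{sec:con}

We determined how much worst-case robustness can be obtained from local robustness to random perturbations by a given number of evaluations of a network. A vote of $m$ copies of the network on a randomly rounded input withstands every sum of an $\ell_2$-perturbation of size $c\ve_2$ and an $\ell_\infty$-perturbation of size $c\ve_\infty$. No defense withstands all perturbations that satisfy both bounds with a large constant in place of $c$. The networks that show this have polynomial size, which is the regime considered in \cite{ku}. They exhibit a quantitative form of the behavior conjectured in \cite{sz}: errors are rare under random perturbations but lie close to the input, and they remain close after any accurate defense that uses few evaluations.

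The impossibility results concern black-box defenses and real-valued inputs. They do not restrict retraining, methods that inspect the weights, or methods that rely on quantized inputs as in \cite{lf}. They establish the existence of adversarial examples and do not give an efficient way to find them. We counted only evaluations of the network, and did not bound the size of the rounding layers when the blocks are large. The constants were not optimized, and the factor $\sqrt{\ln d}$ for $p=1$ remains to be resolved.

\end{document}
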